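# What is it worth to know the factors or their loadings? Minimax rates for systematic risk with noisy and asynchronous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for estimating the eigenvalues of the systematic part of an integrated covariance matrix from noisy and asynchronous prices. One formula covers known factors, known loadings, both, neither, and characteristics that explain only a fraction of the loadings. Factors may be pervasive or weak. Neither kind of knowledge dominates the other, and one estimator attains the rate without being told how accurate the characteristics are. We assume continuous prices, constant loadings, a fixed and known number of factors whose strengths have a common known order, independent uniform trading times, and independent sub-Gaussian noise. Idiosyncratic returns have no drift and have exogenous, spectrally bounded volatility. Without observed factors, the formula requires a signal index to exceed a constant. If nothing is known and this index is below a smaller constant, consistent estimation is impossible.

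## 1. Introduction

A factor model can be fitted by a time-series regression (TSR) on observed factors, by a cross-sectional regression (CSR) on characteristics that stand in for the loadings, or by principal component analysis (PCA). Dai, Lu and Xiu (2019) compare the three for large covariance matrices with noisy and asynchronous data. Their upper bounds, derived for pervasive factors, rank TSR first, CSR second and PCA last. Empirically CSR does worst, which they attribute to misspecified characteristics. They describe a trade-off between efficiency and robustness and leave weak factors open.

Upper bounds for three procedures do not tell us what the three kinds of information are worth. That requires the best attainable accuracy under each. We determine it for the systematic variances, that is, the nonzero eigenvalues of the low-rank part of the covariance matrix.

Suppose each of $d$ assets trades $n$ times and the systematic variances are of order $\lambda\in[1,d]$. Let $\iota=1$ if the factors are observed, with noise and at $n$ times, and $\iota=0$ otherwise. Let the characteristics explain at least a fraction $\rho\in[0,1]$ of the loadings. Put

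$$\kappa=\rho\lambda,\qquad \mu=\frac{\lambda^2}{\lambda+d/\sqrt n},\qquad \nu=\frac1\lambda\sqrt{\frac dn}.$$

Under the assumptions of Section 2, and for $n$ above a constant, the minimax relative error is of order

$$R=\frac1{[n(\iota+\kappa+\mu)]^{1/4}}+\min\{1-\rho,\nu\}+(1-\iota)\left[\frac1\lambda+\min\left\{\frac1\kappa,\frac1{n^{1/4}\mu}\right\}\right],\tag{1}$$

provided that $\iota=1$ or $\kappa+\mu$ exceeds a constant. The upper and lower bounds match without logarithmic factors, and no relation between $n$ and $d$ is imposed.

The first term is the microstructure noise in the best available portfolio that tracks the factors. The second is the cost of measuring the loadings that the characteristics miss. The third is idiosyncratic risk that cannot be told apart from factor risk. The formula shows that known factors and known loadings remove different errors, so either can be the more valuable. It also shows that badly misspecified characteristics can be as useful as correct ones. Our estimator does not use $\rho$, so robustness to misspecification costs nothing in the rate.

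Our work is closest to the literature on high-frequency factor models. Fan, Furger and Xiu (2016), Aït-Sahalia and Xiu (2017) and Kong (2018) treat noiseless data. Kim, Liu and Wang (2018) and Chen, Mykland and Zhang (2020) allow for noise, and Kong, Liu and Wu (2025) use the factor structure to synchronize prices. Shen, Yao and Li (2017) estimate spiked eigenvalues consistently under noise, and Koike (2023) estimates the number of weak factors. The benchmark under noise is the rate $n^{-1/4}$ of Gloter and Jacod (2001), extended to sparse matrices by Tao, Wang and Zhou (2013). The rate (1) is often faster, because staggered trades can be pooled across assets. Such pooling is familiar from repeat-sales indices (Bailey, Muth and Nourse, 1963) and sparse functional data (Hall, Müller and Wang, 2006).

A second related literature studies weak factors in discrete time; see Onatski (2012), Wang and Fan (2017), Fan, Yan and Zheng (2024) and Bykhovskaya, Gorin and Sodin (2025). Our threshold $\mu\asymp1$ is the transition of Baik, Ben Arous and Péché (2005) at sample size $\sqrt n$. Fan, Liao and Wang (2016) and Fan, Ke and Liao (2021) show that characteristics and factor proxies can improve PCA. We know of no earlier matching bounds on the value of this information with noisy high-frequency data.

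Several ingredients are borrowed. Spectral returns follow Malliavin and Mancino (2002) and Bibinger et al. (2014). Cancelling a bias across two scales is due to Zhang, Mykland and Aït-Sahalia (2005). Jegadeesh et al. (2019) use betas from disjoint periods as instruments for each other. The lower bounds use a truncated second-moment method, as in Perry et al. (2018).

Section 2 states the model. Section 3 gives the estimators, the two theorems and a comparison of the scenarios. Section 4 concludes. All proofs are in the Appendix.

## 2. Model setup and assumptions

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $s_r(\cdot)$ for the $r$th largest singular value, and $\preceq$ for the semi-definite order. The map $\operatorname{off}(\cdot)$ sets the diagonal of a matrix to zero, and $1/0=\infty$.

We fix the number of factors $r$, a bound $M\ge4r$ and a probability $\alpha\in(0,1/4]$. Constants $c,C,C_0,C_1,\dots$, $L_0$ and $n_0$ depend only on these. Throughout, $d\ge2r$ and $1\le\lambda\le d$.

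### 2.2. Factor dynamics

**Assumption 1.** On $[0,1]$ the log-prices satisfy

$$Y_t=Y_0+\beta X_t+Z_t,\qquad X_t=\int_0^th_s\,ds+\int_0^t\eta_s\,dW_s,\qquad Z_t=\int_0^t\gamma_s\,dW^Z_s,$$

where $W$ and $W^Z$ are Brownian motions and the coefficients are progressively measurable. With $e=\eta\eta^\top$ and $g=\gamma\gamma^\top$,

$$\|h_s\|\le M,\qquad M^{-1}I_r\preceq e_s\preceq MI_r,\qquad g_s\preceq MI_d.$$

The process $W^Z$ is independent of the $\sigma$-field $\mathcal G$ generated by $X$, $\eta$ and $\gamma$.

Volatilities may be stochastic and arbitrarily rough, and the factors may have leverage effects. We bound the spectrum of $g$, as in Chamberlain and Rothschild (1983), and assume no sparsity. Given $\mathcal G$, the process $Z$ is Gaussian with independent increments.

**Assumption 2.** The rows $\beta_i$ of $\beta$ satisfy $\|\beta_i\|\le M$, and $B=\beta^\top\beta$ satisfies $M^{-1}\lambda I_r\preceq B\preceq M\lambda I_r$.

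Pervasive factors correspond to $\lambda=d$. Let $E_S=\int_Se_s\,ds$ and $E=E_{[0,1]}$. Our targets are the nonzero eigenvalues $\theta_1\ge\dots\ge\theta_r$ of $\beta E\beta^\top$. They lie in $[\lambda/M^2,M^2\lambda]$ and are within $M$ of the $r$ leading eigenvalues of the integrated covariance matrix of $Y$. The loss is

$$\mathcal L(\hat\theta)=\max_{j\le r}|\hat\theta_j/\theta_j-1|.$$

### 2.3. Microstructure noise and asynchronicity

**Assumption 3.** For each asset $i$ we observe $n$ times $t_{ik}$ and the prices $Y_i^\star(t_{ik})=Y_{i,t_{ik}}+\varepsilon_{ik}$. The times are uniform on $[0,1]$. The errors are identically distributed within each asset and satisfy $\mathbb E\exp(x\varepsilon_{ik})\le\exp(Mx^2/2)$ for all real $x$. All times and errors are mutually independent and independent of the processes in Assumption 1.

### 2.4. Prior knowledge

**Assumption 4.** We are given a $d\times r$ matrix $A$ of characteristics, with $A^\top A=I_r$, such that

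$$\beta^\top AA^\top\beta\succeq\rho B.$$

If $\iota=1$, each component of $X$ is also observed in the manner of Assumption 3, independently of the assets.

Thus $\rho$ is a lower bound on the squared canonical correlations between characteristics and loadings. The value $\rho=1$ means that the loadings are known up to a change of basis, and $\rho=0$ imposes nothing. Let $\mathcal P(\lambda,\rho,\iota)$ be the class of all models, including the choice of $A$, that satisfy Assumptions 1–4.

## 3. Estimators and minimax rates

### 3.1. Spectral returns without synchronization

If $\iota=1$, split the observations of each factor at random into two halves, and append the resulting $2r$ series to the panel. These rows have unit loading vectors and no idiosyncratic part. Let $f$ and $\tilde f$ be the $(d+2r)\times r$ matrices selecting the two copies. Asset portfolios are padded with zeros. We write $\beta^\top v$ for the factor exposure of any portfolio $v$, so that $\beta^\top f=\beta^\top\tilde f=I_r$. The matrix $B$ always refers to the assets only.

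Put the observations of each series in random order and split them into six groups of equal size, discarding any remainder. Let $I_1$ and $I_2$ be the two halves of $[0,1]$, and assign three groups to each. Cut $I_\ell$ into four equal intervals $S_{\ell1},\dots,S_{\ell4}$.

For an interval $S$ with left endpoint $s_0$ and an integer $L$, define $\phi=(\phi_1,\dots,\phi_L)^\top$ by

$$\phi_a(t)=\sqrt{2/|S|}\,\sin\{a\pi(t-s_0)/|S|\}\,1\{t\in S\}.$$

Arrange one group of series $i$ into $n'\asymp n$ disjoint pairs of times $(t_k,s_k)$ and set

$$\bar Y_i=-\frac1{n'|S|}\sum_{k=1}^{n'}\phi'(t_k)\,1\{s_k\in S\}\,\{Y_i^\star(t_k)-Y_i^\star(s_k)\}.\tag{2}$$

Given the price path, $\bar Y_i$ is unbiased for $\int\phi\,dY_i$, even when $L$ far exceeds $n$. With $\bar Y$ the matrix whose rows are $\bar Y_i^\top$, let

$$\hat\Sigma(S,L)=\frac{|S|}L\operatorname{off}(\bar Y\bar Y^\top).$$

We write $\hat\Sigma_\ell(L)=\hat\Sigma(I_\ell,L)$, computed from the first group of half $\ell$, and $\hat\Sigma(L)=(\hat\Sigma_1(L),\hat\Sigma_2(L))$. If $\iota=1$, the pair $\hat\Gamma(L)$ consists of the TSR residual covariance matrices

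$$\hat\Gamma_\ell=\hat\Sigma_\ell-\hat\Sigma_\ell f(\tilde f^\top\hat\Sigma_\ell f)^{-1}\tilde f^\top\hat\Sigma_\ell.$$

### 3.2. Loadings from three pilots

In this subsection and the next, $\kappa\in[0,\lambda]$ is a tuning parameter. Let $K=\lceil\sqrt n\rceil$. For each half $\ell$ we choose $r$ pilot portfolios $u_\ell$.

- **TSR pilot.** If $\iota=1$, take $u_\ell=f$.
- **CSR pilot.** If $\iota=0$ and $\kappa>\mu$, take $u_\ell=A$.
- **PCA pilot.** Otherwise use the first group of half $\ell$. Cut $S_{\ell1}$ into $2K$ bins of length $\Delta$. Let $P_1$ be the $d\times K$ matrix whose $(i,a)$ entry is $\Delta^{-1/2}$ times the difference between the average prices of asset $i$ in bins $2a$ and $2a-1$. The entry is zero if either bin has less than half its expected number of trades. Define $P_2$ likewise on $S_{\ell2}$. Take $u_\ell=P_1U$, where $U$ holds the $r$ leading left singular vectors of $P_1^\top P_2$.

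Let $b_\ell$ and $\tilde b_\ell$ be the asset rows of

$$\hat\Sigma(S_{\ell3},K)u_\ell\qquad\text{and}\qquad\hat\Sigma(S_{\ell4},K)u_\ell,$$

computed from the second and third groups of half $\ell$. Both estimate $\beta$ up to a change of basis, with conditionally independent errors.

### 3.3. The calibrated estimator

For a pair of matrices $\Phi=(\Phi_1,\Phi_2)$ and portfolios $(v_\ell,\tilde v_\ell)$, define

$$T[\Phi]=\sum_{\ell=1}^2(\tilde v_\ell^\top b_1)^{-1}\,\tilde v_\ell^\top\Phi_{3-\ell}v_\ell\,(\tilde b_1^\top v_\ell)^{-1}\,\tilde b_1^\top b_1.\tag{3}$$

The product $\tilde v_\ell^\top\Phi_{3-\ell}v_\ell$ measures the risk of the portfolios in the other half of the sample. The remaining matrices convert it to the scale of the whole cross section. We write $T_b$ when $(v_\ell,\tilde v_\ell)=(b_\ell,\tilde b_\ell)$, and $T_A$ when $(v_\ell,\tilde v_\ell)=(A,A)$.

Let $m=\max\{\iota,\kappa,\mu\}$, $J=\lceil\sqrt{nm}\rceil$ and $J'=\max\{L_0,\lceil\sqrt{n/m}\rceil\}$, where $L_0$ is a large constant. Set

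$$\Phi^{(m)}=\begin{cases}\hat\Sigma(J)-\hat\Gamma(J')&\text{if }\iota=1\text{ and }m\le n,\\ \hat\Sigma(J)&\text{otherwise,}\end{cases}$$

$$T=\begin{cases}T_b[\Phi^{(m)}]&\text{if }\kappa\le\max\{\iota,\mu\},\\ T_b[\hat\Sigma(K)]+T_A[\hat\Sigma(J)-\hat\Sigma(K)]&\text{if }\iota=0\text{ and }\mu<\kappa<n^{1/4}\mu,\\ T_A[\Phi^{(m)}]&\text{otherwise.}\end{cases}\tag{4}$$

In the middle case the characteristic portfolios are precise but carry too much idiosyncratic risk. We use them only in a difference of two scales, where that risk cancels.

Let $\hat\theta(\kappa)$ be the ordered real parts of the eigenvalues of $T$, clipped to $[\lambda/M^2,M^2\lambda]$. If a required inverse does not exist, return $\lambda$. Let $R_0(\kappa)$ denote (1) without the term $\min\{1-\rho,\nu\}$.

**Proposition 1.** *There are constants $L_0,n_0,C_0,C$ with the following property. If $n\ge n_0$, $\kappa\le\rho\lambda$, and either $\iota=1$ or $m\ge C_0$, then every model in $\mathcal P(\lambda,\rho,\iota)$ satisfies*

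$$\mathbb P\{\mathcal L(\hat\theta(\kappa))>C(R_0(\kappa)+\nu)\}\le\alpha.$$

### 3.4. Characteristics of unknown quality

For a large constant $C_1$, let $\hat\kappa$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding

$$\max\{0,\ \lambda_{\min}(A^\top\hat\Sigma_1(K)A)/C_1-1\}.$$

Let $\hat\theta^{\rm CSR}$ be the ordered and clipped real parts of the eigenvalues of $A^\top(\Phi_1^{(\lambda)}+\Phi_2^{(\lambda)})A$. This estimator treats the characteristics as correct. Our final estimator $\hat\theta_j$ is the point nearest to $\hat\theta_j^{\rm CSR}$ in the interval

$$\hat\theta_j(\hat\kappa)\pm C_2\lambda\{R_0(\hat\kappa)+\nu\},\tag{5}$$

where $C_2$ is a large constant. It uses $\lambda$, $r$, $M$ and $\alpha$, but not $\rho$.

**Theorem 1.** *There are constants $n_0$ and $C$, and a choice of $L_0,C_1,C_2$, such that the following holds for all $n\ge n_0$ and $\rho\in[0,1]$. If $\iota=1$ or $\rho\lambda+\mu\ge C$, then*

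$$\sup_{\mathcal P(\lambda,\rho,\iota)}\mathbb P\{\mathcal L(\hat\theta)>CR\}\le\alpha.$$

No estimator does better, even if it knows $\rho$.

**Theorem 2.** *There is $c>0$ such that, if $\iota=1$ or $\rho\lambda+\mu\ge2$, every possibly randomized estimator $\check\theta$ satisfies*

$$\sup_{\mathcal P(\lambda,\rho,\iota)}\mathbb P\{\mathcal L(\check\theta)\ge cR\}\ge3/8.$$

*If $\iota=\rho=0$ and $\mu\le c$, the same holds with $R$ replaced by $1$.*

### 3.5. Comparing the scenarios

Since $\nu\le n^{-1/4}\mu^{-1/2}$, the theorems give the following minimax rates for $n\ge n_0$.

| What is known | Minimax relative error |
|---|---|
| Neither, $\mu\le c$ | $1$ |
| Neither, $\mu\ge C$ | $(n\lambda)^{-1/4}+d^{1/4}n^{-3/8}\lambda^{-1/2}+\lambda^{-1}$ |
| Factors | $[n(1+\mu)]^{-1/4}+\min\{1,\nu\}$ |
| Loadings, $\lambda\ge C$ | $(n\lambda)^{-1/4}+\lambda^{-1}$ |
| Both | $(n\lambda)^{-1/4}$ |

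**Factors and loadings cannot be ranked.** When $\mu\ge C$, observing the factors removes the term $\lambda^{-1}$ and nothing else. Knowing the loadings removes the term $d^{1/4}n^{-3/8}\lambda^{-1/2}$ and nothing else. If $\lambda=d$ and $n=d^5$, the factors give $d^{-3/2}$ and the loadings give $d^{-1}$. If $\lambda=n=\sqrt d$, the factors give $d^{-3/16}$ and the loadings give $d^{-1/4}$. For pervasive factors and $n\le d^3$, neither kind of knowledge improves the rate.

**The transition is abrupt.** Suppose nothing is known and $d\ge n$. As $\lambda$ rises by a constant factor through $d^{1/2}n^{-1/4}$, the error falls from order one to order $n^{-1/4}$. With observed factors and $n\to\infty$, consistency needs only $\lambda\gg d^{1/2}n^{-1/2}$.

**Wrong characteristics are valuable.** Fix $\rho\in(0,1)$ and let $\lambda\to\infty$. A CSR that takes the characteristics as correct can have relative bias $1-\rho$. The minimax error is nevertheless $(n\lambda)^{-1/4}+\lambda^{-1}+\nu$. This is the rate for exactly known loadings whenever $\lambda^3\ge d^2/n$ or $d\le n$.

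## 4. Conclusion

For systematic variances, (1) gives the value of observed factors and of imperfect characteristics up to constants, and one estimator adapts to the quality of the characteristics. These results concern eigenvalues, so they do not contradict the matrix-norm bounds of Dai, Lu and Xiu (2019).

We have not determined the rate when $\iota=0$ and $\rho\lambda+\mu$ is below the constant of Theorem 1, except when $\rho=0$ and $\mu\le c$. We have not treated adaptation to $\lambda$ or optimized constants. Our assumptions on noise, trading times and idiosyncratic returns are in several respects stronger than theirs. In particular, noise with its own factor structure (Bollerslev, Meddahi and Nyawa, 2019) is excluded.

## Appendix. Mathematical proofs

All $O_p$ bounds are uniform over the model class and over $n,d,\lambda,\kappa$. An event holds *with high probability* if its probability exceeds any prescribed level below one once $L_0$, and then $n_0$, $C_0$ and $1/c_0$, are large enough. Here $c_0$ is the bound on $\nu$ introduced below. We use finitely many such events, and bounds involving inverses are understood on their intersection.

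### A.1. Proof of Proposition 1

Clipping bounds the loss by $M^4$, so we may assume $\nu\le c_0\le1$. We often use

$$\frac1\mu=\frac1\lambda+\frac d{\sqrt n\lambda^2},\qquad(K\mu)^{-1/2}\le n^{-1/4}\lambda^{-1/2}+\nu.\tag{A.1}$$

**Lemma 1.** *Let $\phi_1,\dots,\phi_L$ be bounded and orthonormal in $L^2[0,1]$, and let $\bar X$ have columns $\int\phi_a\,dX$. Then $\bar X\bar X^\top=\int(\sum_a\phi_a^2)\,e\,dt+O_p(\sqrt L)$.*

*Proof.* Let $X^c$ be the martingale part of $X$ and $k(s,t)=\sum_a\phi_a(s)\phi_a(t)$. By Itô's formula, the error for $X^c$ is $\int_0^1\{\int_0^tk(s,t)\,dX^c_s\}\,dX_t^{c\top}$ plus its transpose. Its second moment is at most $C\iint k^2=CL$. By Bessel's inequality, the drift changes $\bar X$ by at most $M$ in Frobenius norm, and $\|\bar X\|_F=O_p(\sqrt L)$. ∎

For the sine basis on $S$, the weight $w_L=|S|L^{-1}\sum_a\phi_a^2$ is one minus an average of $L$ orthogonal cosines. Hence $0\le w_L\le2$ and $\|w_L-1\|_{L^2(S)}\le L^{-1/2}$. Lemma 1 gives

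$$\hat E(S,L):=|S|L^{-1}\bar X\bar X^\top=E_S+O_p(L^{-1/2}).\tag{A.2}$$

On the asset block define

$$\bar\Gamma(S,L)=\operatorname{off}\Big(\int_Sw_Lg\,dt\Big)-\operatorname{diag}(\beta\hat E\beta^\top),$$

and set it to zero elsewhere. This matrix is $\mathcal G$-measurable, and

$$\|\bar\Gamma(S,L)\|=O_p(1),\qquad\|\bar\Gamma(S,L)-\bar\Gamma(S,L')\|=O_p(L^{-1/2}+L'^{-1/2}).\tag{A.3}$$

For a portfolio $v$ with asset part $v^\circ$, put $\sigma_L^2(v)=\|v^\circ\|^2+(L^2/n)\|v\|^2$.

**Lemma 2.** *Let $|S|\ge1/8$, and let $v,w$ be fixed vectors with $v_iw_i=0$ on every factor row. Then $\hat\Sigma=\hat\Sigma(S,L)$ satisfies*

$$\mathbb E[v^\top\hat\Sigma w\mid\mathcal G]=(\beta^\top v)^\top\hat E(\beta^\top w)+v^\top\bar\Gamma w,$$

$$\operatorname{Var}(v^\top\hat\Sigma w\mid\mathcal G)\le\frac\Xi L\left\{\|\beta^\top v\|^2\sigma_L^2(w)+\sigma_L^2(v)\|\beta^\top w\|^2+\sigma_L^2(v)\sigma_L^2(w)\right\},$$

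*where $\Xi=O_p(1)$ is $\mathcal G$-measurable and does not depend on $v,w$.*

Given $\mathcal G$, the matrix $\hat\Sigma$ depends only on the increments of $Z$ within $S$ and on the times and errors of one group. By conditioning, the lemma applies to random $v,w$ that are independent of these given $\mathcal G$.

*Proof.* We have $\int\phi'=0$, and $\phi$ vanishes at the ends of $S$. Integration by parts in (2) therefore gives

$$\bar Y_i=\bar X^\top\beta_i+\bar Z_i+\bar\varepsilon_i,\qquad\bar Z_i=\int\phi\,dZ_i,$$

where the $\bar\varepsilon_i$ are independent and centered given $\mathcal G$ and $Z$. Let $\omega_i^2=1+\sup_{s,t\in S}|Y_{i,t}-Y_{i,s}|^2$. Since $\int(x^\top\phi')^2\le CL^2\|x\|^2$, the conditional covariance of $\bar\varepsilon_i$ is at most $C(L^2/n)\omega_i^2I_L$. By Doob's inequality, $\max_i\mathbb E[\omega_i^4\mid\mathcal G]\le C(1+\sup_t\|X_t\|^4)=O_p(1)$. Given $\mathcal G$, the array $(\bar Z_i)$ is centered Gaussian with covariance at most $MI_{dL}$, and it is uncorrelated with $(\bar\varepsilon_i)$.

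Expand $\sum_{i\ne j}v_iw_j\bar Y_i^\top\bar Y_j$. The $\bar X$–$\bar X$ terms and the mean of the $\bar Z$–$\bar Z$ terms give the stated expectation. Up to factors $\Xi$ and an exchange of $v$ and $w$, the random terms are as follows.

1. The linear term $\sum_jw_j(\bar Z_j+\bar\varepsilon_j)^\top\bar X^\top(\beta^\top v-v_j\beta_j)$ has variance at most $L\sigma_L^2(w)(\|\beta^\top v\|^2+\|v^\circ\|^2)$, since $\|\bar X\|^2=O_p(L)$.
2. The $\bar Z$–$\bar Z$ term is a Gaussian quadratic form with matrix $\operatorname{off}(v^\circ w^{\circ\top})\otimes I_L$. Its variance is at most $L\|v^\circ\|^2\|w^\circ\|^2$.
3. The term $\sum_jw_j\bar\varepsilon_j^\top\sum_{i\ne j}v_i\bar Z_i$ has variance at most $L\|v^\circ\|^2(L^2/n)\|w\|^2$. To see this, condition on $Z$ and then use Cauchy–Schwarz and Gaussian fourth moments.
4. The $\bar\varepsilon$–$\bar\varepsilon$ terms for different unordered pairs are uncorrelated. Their total variance is at most $L(L^2/n)^2\|v\|^2\|w\|^2$.

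Multiplying by $|S|^2/L^2$ completes the proof. ∎

**Lemma 3.** *If $\mu\ge C_0$, then with high probability the PCA pilot $u$ has $\beta^\top u$ invertible and $\|u(\beta^\top u)^{-1}\|^2\le C/\mu$.*

*Proof.* The $(i,a)$ entry of $P_1$ is $\int\psi_{ia}\,dY_i$ plus averaged noise. Here $\psi_{ia}$ is $\Delta^{-1/2}$ times the difference of the empirical distribution functions of the trading times in the two bins, or zero if the entry was set to zero. Let $\psi_a$ be its analogue for uniform distribution functions. The $\psi_a$ have disjoint supports and $\int\psi_a^2=2/3$. The expected count in a bin is of order $K$. Chebyshev's inequality for the counts and the variance of an empirical distribution function give $\mathbb E\int(\psi_{ia}-\psi_a)^2\le C/K$.

For $k=1,2$ we can thus write $P_k=\beta\bar X_k+H_k+N_k$. The matrix $\bar X_k$ has columns $\int\psi_a\,dX$. The matrix $H_k$ has entries $\beta_i^\top\int(\psi_{ia}-\psi_a)\,dX$, so $\mathbb E\|H_k\|_F^2\le C\lambda$. The matrix $N_k$ collects the idiosyncratic returns and the noise.

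Condition on $\mathcal G$ and the times. Then $N_1$ and $N_2$ are independent. Since $\int\psi_{ia}^2\le2$ and $n\Delta^2\ge c$, they satisfy

$$\mathbb E\exp\operatorname{tr}(F^\top N_k)\le\exp(C\|F\|_F^2)\qquad\text{for every }F.$$

In particular, $\mathbb E\|F^\top N_k\|_F^2\le CK\|F\|_F^2$ for every $F$ with $d$ rows. For unit vectors $x,y$ and $|t|\le c$,

$$\mathbb E\exp(t\,x^\top N_1^\top N_2y)\le\mathbb E\exp(Ct^2\|N_2y\|^2)\le\exp(Ct^2d).$$

The last step writes the exponential of a squared norm as a Gaussian moment generating function. Chernoff bounds over $1/4$-nets of the unit spheres now give

$$\|N_k\|=O_p(\sqrt d+\sqrt K),\qquad\|N_1^\top N_2\|=O_p(\sqrt{dK}+K).$$

Consequently, by (A.1),

$$\|P_1^\top P_2-\bar X_1^\top B\bar X_2\|=O_p(\lambda\sqrt K+K\sqrt\lambda+\sqrt{dK})=\lambda K\,O_p(K^{-1/2}+\mu^{-1/2}).$$

By Lemma 1, with high probability the $r$ singular values of each $\bar X_k$ are of order $\sqrt K$. Weyl's inequality then gives $s_r(U^\top P_1^\top P_2)=s_r(P_1^\top P_2)\ge c\lambda K$. Applied again, it gives $s_r(U^\top\bar X_1^\top B\bar X_2)\ge c\lambda K$, and hence $s_r(\bar X_1U)\ge c\sqrt K$. Finally,

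$$\beta^\top u=B\bar X_1U+O_p(\lambda+\sqrt{\lambda K}),\qquad\|u\|^2=O_p(\lambda K+d)=O_p(K\lambda^2/\mu).$$

So $s_r(\beta^\top u)\ge c\lambda\sqrt K$ with high probability, and the claim follows. ∎

Multiplying a pilot on the right by an invertible matrix changes $T$ only by a similarity. We may therefore assume $\beta^\top u_\ell=I_r$. If $\iota=0$, then $\|u_\ell\|^2\le C/m$ by Lemma 3 or Assumption 4. If $\iota=1$, then $\bar\Gamma u_\ell=0$. In both cases the columns of $u_\ell$ have $\sigma_K^2\le C$. Put

$$\chi=(1-\iota)m^{-1/2},\qquad\delta_0=\nu+(1-\iota)/\lambda.$$

**Lemma 4.** *Write $b_\ell=\beta Q_\ell+\xi_\ell$ and $\tilde b_\ell=\beta\tilde Q_\ell+\tilde\xi_\ell$ with $\beta^\top\xi_\ell=\beta^\top\tilde\xi_\ell=0$. With high probability, the four matrices $Q$ and their inverses are bounded. For each of the four estimates, and for $\ell,k\in\{1,2\}$:*

*(i) $\|b\|^2=O_p(\lambda^2/\mu)$, and $x^\top\xi=O_p\{\|x\|(\chi+K^{-1/2})\}$ for fixed $x$;*

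*(ii) $\tilde b_\ell^\top b_k=\tilde Q_\ell^\top BQ_k+O_p(\lambda\delta_0)$;*

*(iii) $\tilde b_\ell^\top Fb_\ell=O_p(\lambda)$ for every $\mathcal G$-measurable $F$ with $\|F\|=O_p(1)$.*

*Proof.* We have $Q=(\beta B^{-1})^\top\hat\Sigma(S,K)u$, where $\beta B^{-1}$ is an asset portfolio. By Lemma 2 and (A.2), $Q=E_S+O_p(\chi+K^{-1/2})$, which proves the first claim.

Given $\mathcal G$ and the pilots, the four estimates are independent, because they use disjoint intervals and groups. Apply Lemma 2 with $v$ an asset portfolio orthogonal to $\beta$. It shows that each column of each $\xi$ has conditional mean of norm $O_p(\chi)$ and conditional covariance of norm $O_p(1/K)$. This gives (i), because $\lambda+d/K\le\lambda^2/\mu$. By independence it also gives

$$\tilde\xi_\ell^\top F\xi_k=O_p(\chi^2+\chi K^{-1/2}+\sqrt d/K)=O_p(\lambda\delta_0).$$

Taking $F=I_d$ proves (ii). For (iii), add $\beta^\top F\beta=O_p(\lambda)$ and the two cross terms, which are $O_p(\sqrt\lambda)$. ∎

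**Proof of Proposition 1.** *Step 1: calibration.* Expression (3) is unchanged if $v_\ell$ or $\tilde v_\ell$ is multiplied on the right by an invertible matrix. Normalize them so that $\beta^\top v_\ell=\beta^\top\tilde v_\ell=I_r$. Their squared norms are then $O_p(1/m_v)$, where $m_b=\mu$ and $m_A=\kappa$. By Lemma 4,

$$\tilde v_\ell^\top b_1=Q_1+O_p(\delta_v),\qquad\tilde b_1^\top v_\ell=\tilde Q_1^\top+O_p(\delta_v),$$

where $\delta_b=\delta_0$ and $\delta_A=(1-\iota)/\kappa+(K\kappa)^{-1/2}$. For $\delta_A$ we used that $m=\kappa$ whenever $T_A$ appears in (4). These errors are small by the choice of $n_0$, $C_0$ and $c_0$. Hence, if $\tilde v_\ell^\top\Phi_{3-\ell}v_\ell=F_\ell+O_p(x)$ and $F_\ell=O_p(y)$, then

$$T_v[\Phi]=Q_1^{-1}(F_1+F_2)BQ_1+\lambda\,O_p\{x+y(\delta_v+\delta_0)\}.\tag{A.4}$$

*Step 2: portfolio risk.* Given $\mathcal G$, the portfolios of half $\ell$ are independent of $\hat\Sigma_{3-\ell}$. Drop the indices, and write $I=I_{3-\ell}$. Lemma 2 gives

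$$\tilde v^\top\hat\Sigma(L)v=\hat E(L)+\tilde v^\top\bar\Gamma(L)v+O_p\{L^{-1/2}(z^{1/2}+z)\},\qquad z=\frac{1+L^2/n}{m_v}.\tag{A.5}$$

We claim that, whenever the squared norms of the portfolios are $O_p(1/m)$ and $m\ge1$,

$$\tilde v^\top\Phi^{(m)}v=E_I+(1-\iota)\,\tilde v^\top\bar\Gamma(J)v+O_p\{(nm)^{-1/4}\}.\tag{A.6}$$

For $\iota=0$ this is (A.5) at $L=J$, combined with (A.2). For $\iota=1$ and $m>n$, the bias is $O_p(1/m)$ and can be absorbed in the remainder.

Now let $\iota=1$ and $m\le n$. At $L=J'$ the columns of $v,\tilde v,f,\tilde f$ all have $\sigma_L^2=O_p(1/m)$, and $\bar\Gamma f=\bar\Gamma\tilde f=0$. So each of $\tilde v^\top\hat\Sigma f$, $\tilde f^\top\hat\Sigma f$ and $\tilde f^\top\hat\Sigma v$ equals $\hat E(J')+O_p\{(J'm)^{-1/2}\}$, and $(J'm)^{-1/2}\le(nm)^{-1/4}$. Since $J'\ge L_0$, the matrix $\hat E(J')$ has a bounded inverse with high probability. With (A.5), this yields

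$$\tilde v^\top\hat\Gamma(J')v=\tilde v^\top\bar\Gamma(J')v+O_p\{(nm)^{-1/4}\}.$$

By (A.3), this cancels the bias of $\tilde v^\top\hat\Sigma(J)v$ up to $O_p(J'^{-1/2}/m)$. This proves (A.6).

The bias $\tilde v^\top\bar\Gamma v$ is $O_p(1/\kappa)$ for $T_A$. By Lemma 4(iii), it is $O_p(1/\lambda)$ for $T_b$.

*Step 3: the cases of (4).* We show that

$$T=Q_1^{-1}EBQ_1+\lambda\,O_p\{R_0(\kappa)+\nu\}.\tag{A.7}$$

In the first case with $m=\mu$, and in the third case, this follows from (A.4) and (A.6). For the third case, note that $(K\kappa)^{-1/2}\le(n\kappa)^{-1/4}$, and that $1/\kappa\le n^{-1/4}/\mu$ when $\iota=0$.

The remaining possibility in the first case is $\iota=1$ and $\mu<1$. Then $m=1$ and $J=J'=K$, so $\Phi^{(m)}=\hat\Sigma f(\tilde f^\top\hat\Sigma f)^{-1}\tilde f^\top\hat\Sigma$. By Lemma 2 and (A.1), each of $\tilde v^\top\hat\Sigma f$, $\tilde f^\top\hat\Sigma f$ and $\tilde f^\top\hat\Sigma v$ equals $E_I+O_p(n^{-1/4}+\nu)$. Now apply (A.4).

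In the second case apply (A.4) twice. For $T_b[\hat\Sigma(K)]$, (A.5) allows

$$F_\ell=\hat E(K),\qquad y=1,\qquad x=\lambda^{-1}+(K\mu)^{-1/2}+K^{-1/2}\mu^{-1}.$$

For $T_A[\hat\Sigma(J)-\hat\Sigma(K)]$, (A.2), (A.3) and (A.5) allow

$$F_\ell=E_I-\hat E(K),\qquad y=K^{-1/2},\qquad x=(n\kappa)^{-1/4}.$$

The matrices $\hat E(K)$ cancel in the sum. Also $K^{-1/2}\delta_A\le2(n\kappa)^{-1/4}$, and $n^{-1/4}/\mu<1/\kappa$ in this case. With (A.1), this proves (A.7).

*Step 4: eigenvalues.* The $\theta_j$ are the eigenvalues of $B^{1/2}EB^{1/2}$. Hence $Q_1^{-1}EBQ_1=V^{-1}\operatorname{diag}(\theta)V$, where $V$ is an orthogonal matrix times $B^{1/2}Q_1$ and has bounded condition number. Apply Gershgorin's theorem to $VTV^{-1}$, counting the eigenvalues in each connected union of discs. The ordered real parts differ from the $\theta_j$ by at most a constant times the remainder in (A.7). ∎

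### A.2. Proof of Theorem 1

Let $\rho_0\ge\rho$ be the largest value for which Assumption 4 holds, and put $\kappa_0=\rho_0\lambda$. Since $R$ is nonincreasing in $\rho$, it suffices to prove the bound at $\rho_0$.

*Step 1: the tuning parameter.* Choose an orthonormal basis $x_1,\dots,x_r$ of the span of $A$ for which the vectors $\beta^\top x_j$ are orthogonal. Let $a_j=\|\beta^\top x_j\|$, so that $\min_ja_j^2\in[\kappa_0/M,M\kappa_0]$. By Lemma 2,

$$x_j^\top\hat\Sigma_1(K)x_k=x_j^\top\beta E_{I_1}\beta^\top x_k+O_p\{1+K^{-1/2}(1+a_j)(1+a_k)\}.$$

With high probability this matrix lies between $c\operatorname{diag}(a_j^2)-CI_r$ and $C\operatorname{diag}(a_j^2)+CI_r$. For large $C_1$ we therefore have, with probability at least $1-\alpha/3$,

$$\hat\kappa\le\kappa_0,\qquad1+\hat\kappa\ge c(1+\kappa_0).$$

Only a bounded number $N$ of values in $\{0,1,2,4,\dots\}$ satisfy these inequalities. Apply Proposition 1 to each of them at level $\alpha/(3N)$. If $\iota=0$, its hypothesis holds once the constant in Theorem 1 is large enough.

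For these values, $\iota+\hat\kappa+\mu\ge c(\iota+\kappa_0+\mu)$. If $\iota=0$, then either $\hat\kappa\ge c\kappa_0$, or $\mu\ge\hat\kappa$ and the last term of (1) is dominated by the first. Hence $R_0(\hat\kappa)\le CR_0(\kappa_0)$. For large $C_2$, with probability at least $1-2\alpha/3$, the intervals (5) contain the $\theta_j$ and have length at most $C\lambda\{R_0(\kappa_0)+\nu\}$.

*Step 2: the CSR estimator.* Suppose $\rho_0\ge1/2$. The derivation of (A.6) applies to the fixed portfolio $A(\beta^\top A)^{-1}$ with $m=\lambda$, and needs no restriction on $\nu$. It gives

$$A^\top(\Phi_1^{(\lambda)}+\Phi_2^{(\lambda)})A=A^\top\beta E\beta^\top A+\lambda\,O_p\{(n\lambda)^{-1/4}+(1-\iota)/\lambda\}.$$

The matrix $A^\top\beta E\beta^\top A$ has the same eigenvalues as $E^{1/2}\beta^\top AA^\top\beta E^{1/2}$, so its $j$th eigenvalue lies in $[\rho_0\theta_j,\theta_j]$. Since $\iota+\kappa_0+\mu\le3\lambda$, with probability at least $1-\alpha/3$,

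$$\mathcal L(\hat\theta^{\rm CSR})\le C\{R_0(\kappa_0)+1-\rho_0\}.$$

If $\rho_0<1/2$, the same bound follows from clipping.

*Step 3: projection.* Projecting onto an interval that contains $\theta_j$ does not increase the error, and leaves an error no larger than the length of the interval. So $\mathcal L(\hat\theta)\le C[R_0(\kappa_0)+\min\{1-\rho_0,\nu\}]$. ∎

### A.3. Proof of Theorem 2

The main difficulty is that the loadings and the factor path must be randomized together. Lemma 5 integrates out the sign of one loading, and Lemma 6 integrates out a perturbation of the path.

**Lemma 5.** *Let $P_a=\frac12N(a,I)+\frac12N(-a,I)$. There is a symmetric matrix $\Theta_a$ with $\|\Theta_a\|\le C\|a\|^2$ such that, for all vectors $y,y'$ and all $\epsilon\in(0,1]$,*

$$\log\int\frac{dP_{a+y}\,dP_{a+y'}}{dP_a}\le y^\top\Theta_ay'+C\epsilon(p^2+p'^2)+\frac C\epsilon(q^2+p^2p'^2),$$

*where $p=a^\top y$, $p'=a^\top y'$ and $q=y^\top y'$. The constant is absolute.*

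*Proof.* For $a=0$ the integral is $\cosh q$, and we take $\Theta_0=0$. Let $x=\|a\|^2>0$. The density of $P_a$ with respect to $N(0,I)$ is $e^{-x/2}\cosh(a^\top z)$. Expanding the two hyperbolic cosines in the numerator and shifting the Gaussian shows that the integral is $F=F_++F_-$, where

$$F_+=\tfrac12e^{x+p+p'+q}\,\Psi(2x+p+p'),\qquad F_-=\tfrac12e^{-(x+p+p'+q)}\,\Psi(p-p').$$

Here $\Psi(t)=e^{x/2}\,\mathbb E\operatorname{sech}(\sqrt x\,\zeta+t)$ and $\zeta$ is standard normal.

Regard $G=\log F$ as a function of $(p,p',q)\in\mathbb R^3$. The first three derivatives of $\operatorname{sech}$ are bounded by $C\operatorname{sech}$. So the partial derivatives of $F$ up to order three are bounded by $CF$, and those of $G$ are bounded by $C$, uniformly in $x$. Taking $y'=0$ or $y=0$ shows that $G(p,0,0)=G(0,p',0)=0$. Therefore

$$G(p,p',0)=c_2pp'+O\{|pp'|(|p|+|p'|)\},$$

$$G(p,p',q)-G(p,p',0)=c_1q+O\{|q|(|p|+|p'|+|q|)\},$$

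with $|c_2|\le C$. Since $F=1$ at the origin,

$$c_1=1-2F_-(0,0,0)=1-e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt x\,\zeta)\in[0,x].$$

Take $\Theta_a=c_1I+c_2aa^\top$, and bound the remainders using $|st|\le\epsilon s^2+t^2/\epsilon$. ∎

**Lemma 6.** *Let $V,V'$ be independent copies of a centered Gaussian vector. Suppose the laws $\mathbb P_v\ll\mathbb P_0$ satisfy*

$$\int\frac{d\mathbb P_v\,d\mathbb P_{v'}}{d\mathbb P_0}\le\exp\{\mathcal B(v,v')+\mathcal Q(v,v')+\mathcal R(v)+\mathcal R(v')\},$$

*where $\mathcal B$ is bilinear, $\mathcal Q$ is a finite sum of squares of bilinear forms, and $\mathcal R\ge0$. All of this may be conditional on a random environment. If*

$$\mathbb E[\mathcal B(V,V')^2+\mathcal Q(V,V')+\mathcal R(V)]\le\delta\le1/64,$$

*then the expected total variation distance between $\mathbb P_0$ and the mixture $\mathbb E_V\mathbb P_V$ is at most $C\delta^{1/4}$.*

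*Proof.* Fix the environment and let

$$D=\{v:\ \mathbb E_{V'}[\mathcal B(v,V')^2+\mathcal Q(v,V')]+\mathcal R(v)\le\sqrt\delta\}.$$

Let $\pi$ be the conditional probability that $V\notin D$. By Markov's inequality, $\mathbb E\pi\le\sqrt\delta$.

For $v\in D$, the variable $\mathcal B(v,V')$ is Gaussian with variance at most $\sqrt\delta$. Also $\mathcal Q(v,V')$ is a nonnegative Gaussian quadratic form with mean at most $\sqrt\delta\le1/8$. By Cauchy–Schwarz, $\mathbb E_{V'}\exp(\mathcal B+\mathcal Q)\le e^{3\sqrt\delta}$.

Thus $\Lambda=\mathbb E_V[1_D(V)\,d\mathbb P_V/d\mathbb P_0]$ has mean $1-\pi$ and second moment at most $e^{5\sqrt\delta}$ under $\mathbb P_0$. The distance is at most $\pi+(e^{5\sqrt\delta}-1+2\pi)^{1/2}$. Average over the environment using Jensen's inequality. ∎

**Proof of Theorem 2.** For each term of (1), we construct two mixtures of admissible models whose data laws are within $1/4$ in total variation. Under each mixture $\theta_1$ is constant, and the two values differ by $c\lambda$ times that term. Any test between them has an error probability of at least $3/8$. Applying this to the largest term proves the theorem. Below, $\delta$ is a small constant.

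*The submodel.* Let $d_0=\lfloor d/(2r)\rfloor$ and $Y_0=0$. Unless stated otherwise, $Z$ is a standard Brownian motion and the noise is standard normal. Give factors $2,\dots,r$ independent standard Brownian paths and equal loadings of total squared size $\lambda/4$, each on its own block of $d_0$ assets. Their normalized loading vectors are the last $r-1$ columns of $A$. These blocks are the same under all hypotheses and can be ignored.

The first factor uses two further blocks of size $d_0$. On block 1 its loadings are $\sqrt{\lambda_1/d_0}$, and the first column $A_1$ of $A$ is the normalized indicator of that block. On block 2 its loadings are $\pm\sqrt s$, with $s=\lambda_2/d_0$ and independent fair signs. These loadings are admissible if $\lambda/4\le\lambda_1+\lambda_2\le\lambda$ and $\lambda_1\ge\kappa$. When $\lambda\le d/\sqrt n$,

$$d_0s^2\sqrt n\le C\mu,\qquad s\sqrt n\le C.\tag{A.8}$$

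Let $\Omega_i=(\min\{t_{ik},t_{il}\})_{k,l}$. For a path $x$, put $\mathcal T_ix=(\Omega_i+I)^{-1/2}(x(t_{ik}))_k$. Given the times, the loading and the factor path $x$, the whitened data of asset $i$ are $N(\beta_i\mathcal T_ix,I)$, independently across assets. An observed factor is one more row, with loading one and $\Omega_i=0$.

For a standard Brownian path, $\mathcal T_ix$ has covariance $\Pi_i=\Omega_i(\Omega_i+I)^{-1}\preceq I$. Split the path into its linear interpolation on $K$ equal cells and the remaining bridges. This writes $\Omega_i$ as a matrix of rank at most $K$ plus a positive semi-definite matrix of trace at most $n/K$. Hence, for every set of times,

$$\|\Pi_i\|_F^2\le\operatorname{tr}\Pi_i\le K+n/K\le3\sqrt n.\tag{A.9}$$

We will perturb a path $X^0$ to $X^0+\sqrt\tau V$, with $V$ Gaussian and independent of $X^0$. The environment consists of $X^0$ and the times. A perturbed row in block 2 contributes the bound of Lemma 5, with

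$$a_i=\sqrt s\,\mathcal T_iX^0,\qquad y_i=\sqrt{s\tau}\,\mathcal T_iV.$$

A perturbed row with known loading contributes exactly $\tau\beta_i^2(\mathcal T_iV)^\top\mathcal T_iV'$. Lemma 6 therefore applies with $\mathcal B$ the sum of all the bilinear terms,

$$\mathcal Q=\frac C\epsilon\sum_i(q_i^2+p_i^2p_i'^2),\qquad\mathcal R=C\epsilon\sum_ip_i^2.$$

Given the times, $p_i$ is bilinear in two independent Gaussian vectors. So the conditional moments satisfy $\mathbb Ep_i^2p_i'^2\le\mathbb Ep_i^4\le9(\mathbb Ep_i^2)^2$.

*(a) The first term.* Let $m=\max\{\iota,\kappa,\mu\}\ge1$, $J=\lceil\sqrt{nm}\rceil$ and $\tau=\delta J^{-1/2}$. If $\lambda\le d/\sqrt n$, take $(\lambda_1,\lambda_2)=(\kappa,\lambda-\kappa)$. Otherwise take $(\lambda,0)$, and note that $\lambda\le2\mu$. In both cases (A.8) holds and $\lambda_1\le2m$. We compare Brownian factors with variances $1$ and $1+\tau$.

Let $X^0$ be a standard Brownian motion, and let $V$ consist of independent Brownian bridges on $J$ equal cells. The laws of $X^0+\sqrt\tau V$ and $\sqrt{1+\tau}X^0$ differ only in the variance of the $J$ grid increments. Their total variation distance is thus at most $C\tau\sqrt J=C\delta$. It remains to compare the data under $X^0$ and under $X^0+\sqrt\tau V$.

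The covariance function $k_J$ of $V$ is at most $1/J$ and vanishes across cells. Hence $\mathbb Ek_J(t,t')^2\le J^{-3}$ for independent uniform $t,t'$.

As a form in the values of $V$ and $V'$ at the trading times, $\mathcal B/\tau$ is block diagonal. Its $i$th block has norm at most $w_i$, where $w_i=\beta_i^2$ for known loadings and $w_i=Cs\|a_i\|^2$ on block 2. For symmetric matrices, $-H\preceq F\preceq H$ implies $\|F\|_F\le\|H\|_F$, because $\operatorname{tr}\{(H-F)(H+F)\}\ge0$. Apply this after conjugating by the square root of the covariance of $V$. It gives

$$\mathbb E[\mathcal B^2\mid X^0,\text{times}]\le\tau^2\sum_{i,j}w_iw_j\sum_{k,l}k_J(t_{ik},t_{jl})^2.$$

By (A.8) and (A.9), there are constants $\bar w_i$ with $\mathbb E[w_i^2\mid\text{times}]\le\bar w_i^2$, $\sum_i\bar w_i\le Cm$ and $\max_i\bar w_i\le C$. Separating distinct trades from identical ones,

$$\mathbb E\mathcal B^2\le C\tau^2\left(\frac{n^2m^2}{J^3}+\frac{nm}{J^2}\right)\le C\delta^2.$$

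On block 2 we have $\mathbb E[p_i^2\mid\text{times}]\le s^2\tau n/J$ and $\mathbb Eq_i^2\le s^2\tau^2(n^2/J^3+n/J^2)$. With (A.8),

$$\sum_i\mathbb Ep_i^2\le C\tau\sqrt m\le C\delta\sqrt J,\qquad\sum_i\mathbb E(q_i^2+p_i^2p_i'^2)\le C\tau^2=C\delta^2/J.$$

Take $\epsilon=J^{-1/2}$. Lemma 6 bounds the distance by $C\delta^{1/4}$. The values of $\theta_1$ are $\lambda$ and $(1+\tau)\lambda$, as required.

*(b) The term $\min\{1-\rho,\nu\}$.* Assume $\rho<1$ and let $\tau=\delta\min\{1,\nu/(1-\rho)\}$. Keep $\lambda_1=\kappa$ and a standard Brownian factor $X^0$. Compare $\lambda_2=(1-\rho)\lambda/(1+\tau)^2$ with $\lambda_2=(1-\rho)\lambda$.

Given $X^0$ and the times, apply Lemma 5 with $y_i=y_i'=\tau a_i$ and $\epsilon=1$. The chi-squared divergence is at most $\exp\{C(H+H^2)\}-1$, where $H=\tau^2\sum_i\|a_i\|^4$. By (A.9),

$$\mathbb EH\le C\tau^2(1-\rho)^2\lambda^2n/d\le C\delta^2.$$

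By Markov's inequality, the total variation distance tends to zero with $\delta$. The values of $\theta_1$ differ by at least $c\tau(1-\rho)\lambda$.

*(c) The term $1/\lambda$, for $\iota=0$.* Take $(\lambda_1,\lambda_2)=(\lambda,0)$. A factor variance of $1$ with $g=I+A_1A_1^\top$ gives the same price law as a factor variance of $1+1/\lambda$ with $g=I$. The values of $\theta_1$ are $\lambda$ and $\lambda+1$.

*(d) The last term, for $\iota=0$.* This term is dominated by (c) if $\rho>1/16$ or $\lambda>d/\sqrt n$, and by (a) if $\kappa<\mu$. Assume that none of these holds. Then $1\le\kappa\le\lambda/16$ and (A.8) applies. Let

$$(\lambda_1,\lambda_2)=(4\kappa,\lambda/2),\qquad\tau=\delta\min\{1/\kappa,\ n^{-1/4}/\mu\}.$$

Under the first hypothesis, a standard Brownian motion $X^0$ drives both blocks. Under the second, $X^0$ drives block 1 and $X=X^0+\sqrt\tau V$ drives block 2, where $V$ is a standard Brownian motion.

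The second model is admissible with factor $X$. Indeed, $X^0-X/(1+\tau)$ is a Brownian motion independent of $X$, with variance $\tau/(1+\tau)$, and it can be moved into $Z$. Then

$$g=I+\frac{4\kappa\tau}{1+\tau}A_1A_1^\top\preceq2I,$$

and the loadings on block 1 have squared size $4\kappa/(1+\tau)^2\ge\kappa$. The values of $\theta_1$ are $4\kappa+\lambda/2$ and $4\kappa/(1+\tau)+(1+\tau)\lambda/2$. They differ by at least $\tau\lambda/4$.

Only block 2 is perturbed. By Minkowski's inequality, (A.8) and (A.9),

$$(\mathbb E\mathcal B^2)^{1/2}\le Cd_0\cdot s\tau\cdot s\sqrt n\cdot n^{1/4}\le C\mu\tau n^{1/4}\le C\delta.$$

Given the times, $\mathbb Ep_i^2=s^2\tau\|\Pi_i\|_F^2$ and $\mathbb Eq_i^2=s^2\tau^2\|\Pi_i\|_F^2$. Hence $\sum_i\mathbb E(p_i^2+q_i^2+p_i^2p_i'^2)\le C\mu\tau\le C\delta$, and Lemma 6 applies with $\epsilon=1$.

*(e) The case $\iota=\rho=0$ and $\mu\le c$.* For $c<1/2$, this forces $\lambda\le d/\sqrt n$. Take $(\lambda_1,\lambda_2)=(0,\lambda)$, $X^0=0$, $V$ a standard Brownian motion, and $\tau\in\{1,2\}$. Then $a_i=0$, so $\mathcal B=\mathcal R=0$. With $\epsilon=1$, we have $\mathbb E\mathcal Q\le Cd_0s^2\sqrt n\le C\mu$. For small $c$, Lemma 6 places both data laws within $1/8$ of the law without the first factor. The values of $\theta_1$ are $\lambda$ and $2\lambda$. ∎
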